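# Max-Min Selection Is Hard for the Sparse Vector API at Small Privacy Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Vector Technique (SVT) API of Asi, Feldman, Nelson, Nguyen, Talwar and Zhou selects among $d$ additive scores with essentially the error of central differential privacy. We show that this guarantee does not extend to scores that are minima of $k=\mathrm{poly}(d)$ additive scores, although the central error for them is still $O(\log d/\varepsilon)$. For inverse-polynomially small $\varepsilon$ and sufficiently large polynomial-size datasets, we determine the optimal error. It is $\Theta(d\log k/\varepsilon)$ under basic composition, and $\Theta(\sqrt d\log k/\varepsilon)$ under concentrated composition, even with access to Gaussian aggregation. These lower bounds allow any number of queries. For $\varepsilon$ as large as $\Theta(1/\log d)$ and any fixed $\zeta\in(0,1/2)$, we show that SVT algorithms with basic composition and at most $\exp(d^\zeta)$ queries have error at least $d^{1/2-\zeta}/\varepsilon$, again for suitable polynomial $k$ and dataset size. This is an exponential separation from the central model. In both results the queries are arbitrary, adaptively chosen functions of a record, and are answered on the actual dataset.

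## 1 Introduction

Differential privacy (DP) [DMNS06] is often deployed through a few audited primitives, which an analyst may call until a privacy budget runs out. In federated systems the standard primitive is a noisy sum. The choice of primitives determines which central algorithms remain available.

Asi et al. [AFN+26] showed that noisy sums are poorly suited to selection: with Gaussian aggregation, choosing the best of $d$ candidates takes $\Omega(\sqrt d/\varepsilon)$ samples. They proposed a second primitive, based on the sparse vector technique [DNRRV09], and used it to obtain logarithmic error. To keep the primitive easy to implement, they allow only *additive* queries, which are sums of bounded per-user terms. They describe this restriction as a tradeoff and argue that many algorithms of interest survive it.

One of the simplest non-additive scores is a worst case. Suppose that each of $d$ models is evaluated on $k$ tests, and we want the model whose worst result is best. Objectives of this form appear in worst-group learning [ZB24, CSL26] and in hypothesis selection [BKSW19]. Centrally, the minimum costs nothing, since it has sensitivity one and the exponential mechanism [MT07] applies. The problem also looks well suited to SVT. It depends on only $dk$ additive statistics, and SVT finds a maximum or a minimum of such statistics with logarithmic error.

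We show that, at small privacy budgets, combining the maximum and the minimum has a polynomial cost.

## 2 Our Contributions

Each of $n$ users holds a record $x^i\in[0,1]^{d\times k}$. The value of candidate $a$ is
$$\mathrm{val}(a)=\min_{c\in[k]}\sum_{i\in[n]}x^i_{a,c}.$$
An algorithm for *max-min selection* has error $\alpha$ if, on every dataset, with probability at least $2/3$ it outputs a candidate whose value is within $\alpha$ of the largest.

Every SVT stream or aggregation call has a privacy parameter $\varepsilon_t$ (see Section 3). We consider two ways of accounting for them.

- An algorithm has *linear budget* $\varepsilon$ if it uses only SVT and always has $\sum_t\varepsilon_t\le\varepsilon$. This is basic composition for pure DP.
- It has *quadratic budget* $\varepsilon$ if it always has $\sum_t\varepsilon_t^2\le\varepsilon^2$. Both primitives may be used. This is compositional $\varepsilon^2/2$-zCDP [BS16].

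Our first result settles the high-privacy regime.

**Theorem 2.1.** *Let $d$ be sufficiently large and $k\ge d^{16}$. Put $D=\sqrt d$ for algorithms with quadratic budget $\varepsilon$, and $D=d$ for algorithms with linear budget $\varepsilon$. Suppose that $\varepsilon\le 1/(D\ln k)$ and $n\ge D\ln k/\varepsilon$. Then every such algorithm for max-min selection has error at least $D\ln k/(500\varepsilon)$, however many queries it makes.*

For $n\le2^k$ this is tight up to a constant: it is optimal to split the budget and estimate each candidate separately (Proposition 4.2). Thus the $\sqrt d$ barrier that SVT removes for selection returns for max-min selection.

| | SVT, linear budget | SVT and aggregation, quadratic budget | Central DP |
|---|---|---|---|
| Selection | $O(\log d/\varepsilon)$ | $O(\log d/\varepsilon)$ | $O(\log d/\varepsilon)$ |
| Max-min selection | $\Theta(d\log d/\varepsilon)$ | $\Theta(\sqrt d\log d/\varepsilon)$ | $O(\log d/\varepsilon)$ |

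*Figure 1: Additive error in the regime of Theorem 2.1, with $k$ and $n$ polynomial in $d$. The SVT entries of the first row are from [AFN+26].*

Theorem 2.1 leaves room for error $\mathrm{poly}(\log d,1/\varepsilon)$. Our second result excludes this for pure-DP algorithms that make polynomially many queries, and well beyond.

**Theorem 2.2.** *Fix $\zeta\in(0,1/2)$ and an integer $C\ge15^{4/\zeta}$. Let $d$ be sufficiently large, $k=d^C$, $\varepsilon\le1$ and $n\ge d^2k/\varepsilon$. Suppose that an algorithm for max-min selection has linear budget $\varepsilon$, has quadratic budget $1/(100\ln k)$, and makes at most $\exp(d^\zeta)$ queries. Then its error is at least $d^{1/2-\zeta}/\varepsilon$.*

The quadratic condition holds automatically if $\varepsilon\le1/(100\ln k)$. At that value of $\varepsilon$, the central error is $O(\log^2d)$ and the SVT error is polynomial in $d$. The condition also holds for $\varepsilon=1$ if no single stream has parameter above $1/(100\ln k)^2$.

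Neither theorem covers streams with a constant privacy parameter. Theorem 2.2 does not allow aggregation calls, and we do not know whether its exponent can be raised from $1/2$ to $1$.

**Techniques.** View the scores as a $d\times k$ table. We hide a failed test, which we call a *plant*, in every row except a random row $V$. We then show that the algorithm behaves almost as it would if row $V$ also had a plant.

For Theorem 2.1, we use the fact that lowering query values can change only Yes answers, and we show that the Yes queries depend on few plants. This argument needs the privacy noise to dominate the sampling fluctuations, which is why $\varepsilon$ must be small.

Theorem 2.2 uses a different property: the probability of an SVT transcript is a *log-concave* function of the histogram. Hence a transcript that does not locate a plant remains about as likely when the plant is removed. A complex-analytic rounding argument transfers this conclusion from real histograms to datasets.

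**Other related work.** Lower bounds for selection are known in the local model [DR19], the pan-private and robust shuffle models [CU21], and the Gaussian aggregation model [AFN+26]. They cannot apply to SVT, for which selection is easy. The only lower bound for the SVT API in [AFN+26] is that selection takes $\Omega(d)$ queries, and we know of no earlier bound for max-min selection in that model. Leeman and Manurangsi [LM25] study selection from general low-sensitivity queries, where the minimum is free.

Several tools are borrowed.

- Exploiting the short certificates of positive answers goes back to oracle separations in the polynomial hierarchy [BS79]. See [GKPW17] for a communication version.
- Lemmas 3.4 and 4.1 adapt the blockwise-density method from lifting theorems [GLMWZ16, GPW17].
- Appendix B uses the mistake-bound idea of private multiplicative weights [HR10] as a proof device.
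- Passing between discrete and continuous Gaussians is standard for lattices [MR07], and has been used to transfer sketching lower bounds to integer inputs [GLWYZ25].

## 3 Preliminaries

Information is measured in nats, and $o(1)$ refers to $d\to\infty$. We use the two primitives as implemented in [AFN+26].

**SVT.** A stream with parameter $\varepsilon_t$ draws a hidden threshold noise $\gamma\sim\mathrm{Lap}(2/\varepsilon_t)$. A query consists of a threshold $T$ and any function $f$ from records to $[0,1]$. Its *value* is $v=\sum_if(x^i)$. The answer is Yes if $v+\nu>T+\gamma$ for a fresh $\nu\sim\mathrm{Lap}(4/\varepsilon_t)$, and No otherwise. A Yes closes the stream.

**Aggregation.** A call specifies a map $\phi$ from records to a Euclidean unit ball. Its value is $v=\sum_i\phi(x^i)$, and its answer is drawn from $\mathcal N(v,(2/\varepsilon_t)^2I)$.

Queries and parameters may be chosen adaptively, and streams may be interleaved. A *call* is an SVT query or an aggregation call. We write $K$ for a finite upper bound on the number of calls, and $\varepsilon_j$ for the parameter governing call $j$.

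Both primitives make sense for arbitrary real values. We will often run an algorithm while feeding its calls values that come from no dataset.

**Fact 3.1.** *Fix the queries and answers of a stream with parameter $\varepsilon_t$. If every value changes by at most $u$, the probability of those answers changes by a factor of at most $e^{\varepsilon_tu}$.*

This is the usual privacy proof [DR14]: shift $\gamma$ by $u$, and shift the noise of the Yes query by $2u$. For a deterministic algorithm with linear budget $\varepsilon$, the probability $\Pi(y;v)$ of a transcript $y$ under values $v$ is a product over streams. Therefore
$$\Pi(y;v)\le e^{\varepsilon\|v-v'\|_\infty}\,\Pi(y;v').\tag{1}$$

The next two lemmas compare two executions of one algorithm. The values may depend on the past and on auxiliary random variables that have the same law in both executions. Distances refer to the joint law of these variables and the transcript. Expectations are over the *first* execution.

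**Lemma 3.2 (Lowering).** *Suppose that the second execution lowers the value of each SVT query $j$ by $\xi_j\ge0$, and changes nothing else. Then the total variation distance is at most $\mathbb E\min\{1,\sum_{j:\,\mathrm{Yes}}\varepsilon_j\xi_j\}$.*

*Proof.* Use the same noise in both executions. The first disagreement must turn a Yes into a No. Condition on the auxiliary variables, the algorithm's coins, the threshold noises and the first transcript. The noise of a Yes query is then a Laplace variable conditioned to exceed a fixed level. It exceeds that level by at most $\xi_j$ with probability at most $1-e^{-\varepsilon_j\xi_j/4}$. Take a union bound. ∎

Let $p_j$ be the probability that query $j$ is answered Yes in the first execution, given the past, the auxiliary variables and the threshold noises. Put $p_j=1$ for aggregation calls. A stream has at most one Yes, so quadratic budget $\varepsilon$ implies
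$$\mathbb E\sum_jp_j\varepsilon_j^2\le\varepsilon^2.\tag{2}$$

**Lemma 3.3 (Perturbation).** *Suppose that the second execution adds $\xi_j$ to the value of call $j$. Then*
$$\mathrm{KL}(\text{first}\,\|\,\text{second})\le\mathbb E\sum_{j:\,\mathrm{SVT}}2p_j\big(\cosh(\varepsilon_j\xi_j/2)-1\big)+\mathbb E\sum_{j:\,\mathrm{aggregation}}\varepsilon_j^2\|\xi_j\|^2/8.$$

*Proof.* Reveal the coins and threshold noises, and apply the chain rule. The aggregation term is the divergence between two Gaussians.

For an SVT query, the noise has a distribution function $F$ with $F'/(F(1-F))\le\varepsilon_j/2$. So the log-odds of Yes decrease by some $w$ with $|w|\le\varepsilon_j|\xi_j|/2$. The divergence of this step is
$$p_jw+\ln(1-p_j+p_je^{-w})\le p_j(w+e^{-w}-1)\le2p_j(\cosh w-1).\qquad∎$$

**Pinning.** Let $\theta$ be uniform on $[k]^d$, with $\ln k\ge20$, and put $\tau=k^{-3/4}$. An observer receives observations $y_1,y_2,\dots$ and maintains a set $J$ of *pinned* rows, initially empty. After each observation, the observer repeats the following step for as long as it is possible.

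> Take the first nonempty $S\subseteq[d]\setminus J$ and $c\in[k]^S$ for which the posterior probability of $\theta_S=c$ exceeds $\tau^{|S|}$. Ask whether $\theta_S=c$, and if so add $S$ to $J$.

No question is repeated, so this terminates. The *history* consists of the observations and the replies. After pinning, the history determines $\theta_J$, and the posterior is *spread*: $\Pr[\theta_S=c]\le\tau^{|S|}$ for all $S$ disjoint from $J$ and all $c$. Pinning is only a tool of the analysis, and the algorithm never sees the replies.

**Lemma 3.4.** *Let $b=\sum_jI(\theta;y_j\mid\text{history before }y_j)$. The final set $J$ satisfies $\mathbb E|J|\le5b/\ln k$.*

*Proof.* Consider a question that succeeds with probability $p>\tau^{|S|}$. Its reply has entropy at most
$$p\ln(1/p)+p\le p|S|\big(\tfrac34\ln k+1\big).$$
The expected sum of $p|S|$ over all questions is $\mathbb E|J|$. The final history $H$ determines $\theta_J$, so the chain rule gives
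$$\mathbb E|J|\ln k\le I(\theta;H)\le b+\mathbb E|J|\big(\tfrac34\ln k+1\big).$$
Rearrange, using $\frac14\ln k-1\ge\frac15\ln k$. ∎

## 4 Tight Bounds in the High-Privacy Regime

Let $\theta\in[k]^d$ and $V\in[d]$ be independent and uniform. For $S\subseteq[d]$, let $P_S$ be the uniform distribution on records $x\in\{0,1\}^{d\times k}$ with $x_{a,\theta_a}=0$ for all $a\in S$. Write $P=P_{[d]}$ and $P^-=P_{[d]\setminus\{V\}}$, and let $P_S\phi$ denote the mean of $\phi$ under $P_S$.

We first show that no fixed query notices the unpinned plants.

**Lemma 4.1.** *Fix $J\subseteq S$ and $\theta_J$, and let the rest of $\theta$ have a spread distribution. If $d\tau\le1$, then every map $\phi$ into a Euclidean unit ball satisfies $\mathbb E\|P_S\phi-P_J\phi\|^2\le2d\tau$.*

*Proof.* For $U\subseteq S\setminus J$ and $c\in[k]^U$, let $\chi_{U,c}(x)=\prod_{a\in U}(-1)^{x_{a,c_a}}$ and $\hat\phi(U,c)=P_J(\phi\chi_{U,c})$. The density of $P_S$ with respect to $P_J$ is $\sum_U\chi_{U,\theta_U}$. Thus
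$$P_S\phi-P_J\phi=\sum_{U\neq\emptyset}\hat\phi(U,\theta_U).$$
By Cauchy–Schwarz, the expected squared norm is at most
$$\Big(\sum_{U\ne\emptyset}\tau^{|U|}\Big)\sum_{U\neq\emptyset}\tau^{-|U|}\,\mathbb E\|\hat\phi(U,\theta_U)\|^2\le\big((1+\tau)^d-1\big)\sum_{U,c}\|\hat\phi(U,c)\|^2.$$
The characters are orthonormal under $P_J$, so the last sum is at most one. ∎

*Proof of Theorem 2.1.* Let $n_0=\lfloor D\ln k/(100\varepsilon)\rfloor$, so that $\varepsilon^2n_0\le1/100$. Draw $n_0$ independent records from $P^-$, and give the remaining users the zero record. Their contribution to each call is known, so we ignore it.

Every row other than $V$ has value zero. By Hoeffding's inequality, $\mathrm{val}(V)>n_0/4$ except with probability $ke^{-n_0/8}=o(1)$. Also $n_0/4\ge D\ln k/(500\varepsilon)$. It therefore suffices to show that a deterministic algorithm outputs $V$ with probability at most $1/2$.

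Call an SVT stream *heavy* if $\varepsilon_tn_0>\ln k$. All other streams, and all aggregation calls, are *light*. Under either budget,
$$\sum_{t\text{ heavy}}\varepsilon_tn_0\le\frac{d\ln k}{100}.\tag{3}$$
For the quadratic budget, this holds because the sum is at most $(\varepsilon n_0)^2/\ln k$. Linear budget $\varepsilon$ implies quadratic budget $\varepsilon$, so (2) holds in both cases.

Let $E_0$ be the real execution. We define four others by the values they feed to a call with function $f$.

| Execution | Heavy calls | Light calls |
|---|---|---|
| $E_1$ | $n_0P^-f$ | $n_0P^-f$ |
| $E_2$ | $n_0\min\{P^-f,Pf\}$ | $n_0P^-f$ |
| $E_3$ | $n_0Pf$ | $n_0P^-f$ |
| $R$ | $n_0Pf$ | $n_0P_Jf$ |

In $R$, the set $J$ is the current pinned set of an observer who sees all answers and the threshold noises of the light streams. Execution $R$ is independent of $V$, so it outputs $V$ with probability $1/d$.

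*Few rows are pinned in $R$.* Given the history, light calls and their threshold noises carry no information about $\theta$. To bound the information in the heavy answers, compare their conditional law given $\theta$ with their law when all heavy values are zero. By Fact 3.1 and (3), the total log-likelihood ratio is at most $d\ln k/100$. This bounds $b$ in Lemma 3.4. Hence the final pinned set satisfies $\Pr_R[V\in J]\le1/20$.

*From $E_1$ to $E_0$.* Apply Lemma 3.3 with $E_1$ first, and include the sample among the auxiliary variables. Given $(\theta,V)$, the sample is independent of the run of $E_1$. For an SVT query, Hoeffding's lemma bounds the average over the sample of $2(\cosh(\varepsilon_j\xi_j/2)-1)$ by
$$2\big(e^{\varepsilon_j^2n_0/32}-1\big)\le\varepsilon_j^2n_0/8.$$
For an aggregation call, $\mathbb E\|\xi_j\|^2\le n_0$. By (2), the divergence is at most $\varepsilon^2n_0/8\le1/800$. Pinsker's inequality gives $\mathrm{TV}(E_0,E_1)\le1/40$.

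*From $E_1$ to $E_2$.* The transcript of $E_1$ is independent of $\theta_V$, given $V$ and the other plants. Moreover, $Pf-P^-f$ is the coefficient of $f$ on $(-1)^{x_{V,\theta_V}}$ under $P^-$. By Bessel's inequality, its average absolute value over $\theta_V$ is at most $k^{-1/2}$. Lemma 3.2 and (3) give
$$\mathrm{TV}(E_1,E_2)\le dk^{-1/2}\ln k=o(1).$$

*From $R$ to $E_3$.* Attach an observer to $E_3$, choosing the questions by the same function of the history as in $R$. Let $R'$ use the values of $E_3$ while $V\notin J$, and those of $R$ afterwards. Then $R$ and $R'$ differ only on light calls made while $V\notin J$.

For such a call, put $\delta_j=P^-f-P_Jf$. We have $2(\cosh w-1)\le w^2e^{|w|}$, and $|w|\le\frac12\ln k$ for a light SVT query. So the term of this call in Lemma 3.3 is at most $p_j(\varepsilon_jn_0)^2\sqrt k\,\|\delta_j\|^2$, whichever primitive it uses.

In $R$, the history before the call determines $p_j$, $\varepsilon_j$ and $f$, and the posterior is spread. Lemma 4.1 and (2) give
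$$\mathrm{KL}(R\|R')\le(\varepsilon n_0)^2\sqrt k\cdot2d\tau\le2d^3k^{-1/4}\ln^2k=o(1).$$
Executions $R'$ and $E_3$ agree until $V$ is pinned. Therefore $\mathrm{TV}(R,E_3)\le1/20+o(1)$.

*From $E_3$ to $E_2$.* Let
$$W=\min\Big\{1,\sum_{j:\text{ heavy Yes}}\varepsilon_jn_0\,|Pf_j-P^-f_j|\Big\}.$$
Lemma 3.2 gives $\mathrm{TV}(E_3,E_2)\le\mathbb E_{E_3}W\le\mathbb E_RW+\mathrm{TV}(R,E_3)$.

In $R$, condition on the final history and on a value $V\notin J$. The Yes queries are now fixed and the posterior is spread. Two applications of Lemma 4.1 give $\mathbb E|Pf_j-P^-f_j|\le2\sqrt{2d\tau}$. By (3),
$$\mathbb E_RW\le\tfrac1{20}+d\ln k\sqrt{2d\tau}=\tfrac1{20}+o(1).$$

Adding the four distances, $E_0$ outputs $V$ with probability at most $\frac1d+\frac1{40}+\frac3{20}+o(1)<\frac12$. ∎

The matching algorithm is a direct application of [AFN+26].

**Proposition 4.2.** *For $\varepsilon\le1$ and $d,n\ge2$, and with $D$ as in Theorem 2.1, max-min selection can be solved with error $O(D\log(dk\log n)/\varepsilon)$ using $O(dk\log n)$ SVT queries.*

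*Proof.* The geometric binary search of [AFN+26] has linear budget $\varepsilon_0$ and makes $O(k\log n)$ queries. With probability $1-\beta$, it returns an interval of length $O(1+\log(k\log n/\beta)/\varepsilon_0)$ containing the maximum of $k$ additive scores. For each $a$, run it on the functions $1-x_{a,c}$ with $\varepsilon_0=\varepsilon/D$ and $\beta=1/(3d)$. This estimates $n-\mathrm{val}(a)$. Output the candidate with the best estimate. ∎

## 5 Lower Bounds for Larger Budgets via Log-Concavity

We now prove Theorem 2.2. Suppose that an algorithm as in the theorem has error at most $d^{1/2-\zeta}/\varepsilon$. Put
$$N=dk,\qquad\Delta=\lceil3d^{1/2-\zeta}/\varepsilon\rceil,\qquad A=8\sqrt{\ln N},\qquad\sigma=\Delta/A.$$
For large $d$ we have $\sigma\ge\ln N$, $\varepsilon\sigma\le\sqrt d$, $A\le\sqrt d$ and $2\ln(2K)\le d$.

### 5.1 The Hard Instance

Each record is zero or one of the $N$ unit vectors $e_{a,c}$. A dataset is then described by its histogram $h\in\mathbb Z^N$, which is also its table of scores. The value of a query $f$ is
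$$nf(0)+\langle w,h\rangle,\qquad\text{where } w_{a,c}=f(e_{a,c})-f(0).$$
The entries of $w$ lie in an interval of length one that contains zero. This formula defines an execution for every real $h$.

With $\theta$ and $V$ uniform as before, put $m_S=-A\sum_{a\in S}e_{a,\theta_a}$. The *Gaussian instance with parameter $m$* is
$$h=2\Delta\mathbf 1+\sigma(m+Z),\qquad Z\sim\mathcal N(0,I_N).$$
Its *discrete version* has independent integer coordinates, with probabilities proportional to the same Gaussian densities. We prove the following in Appendix A.

**Lemma 5.1.** *The transcripts on a Gaussian instance and on its discrete version are within total variation distance $1/50+o(1)$.*

Consider the discrete version with parameter $m_{[d]\setminus\{V\}}$. A discrete Gaussian with an integer center deviates from it by $t$ or more with probability at most $2e^{-t^2/2\sigma^2}$ [CKS20]. So, except with probability $2/N$, all coordinates are within $\Delta/4$ of their centers.

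In that case $h$ is a valid dataset, because it is nonnegative and $3\Delta N\le n$. Row $V$ then beats every other row by at least $\Delta/2$, which exceeds the error. By Lemma 5.1, we can fix the algorithm's coins so that
$$\Pr\big[\text{output}\ne V\text{ on the Gaussian instance }m_{[d]\setminus\{V\}}\big]\le1/2.\tag{4}$$

From now on, $Y$ denotes the transcript on the Gaussian instance $m_{[d]}$, in which every row has a plant. Changing all plants moves up to $d\Delta$ users, so group privacy bounds $I(\theta;Y)$ only by $\varepsilon d\Delta$. The limit on the number of queries gives a better bound, proved in Appendix B.

**Lemma 5.2.** $I(\theta;Y)\le2\varepsilon\Delta\sqrt{d\ln(2K+1)}+2=O(d^{1-\zeta/2})$.

This alone does not finish the proof. A short transcript could contain a checksum of all the plants, and so depend on every one of them. Log-concavity will exclude such transcripts.

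### 5.2 Removing Unpinned Plants

For a transcript or prefix $y$, let $L_y(m)$ be its probability on the Gaussian instance $m$, and let $\ell_y=\ln L_y$.

**Lemma 5.3.** *Each $\ell_y$ is concave and has a $1$-Lipschitz gradient. Moreover, $\mathbb E\|\nabla\ell_Y(m_{[d]})\|\le2dk^{1/4}$.*

*Proof.* Once $y$ is fixed, so are its queries. Each answer is then a linear inequality in $m$, $Z$ and the Laplace noises. The noise densities are log-concave, and marginals of log-concave functions are log-concave [Pré73]. Thus $\ell_y$ is concave.

A Gaussian change of measure gives, on the instance $m$,
$$\mathbb E\big[e^{\langle u,Z\rangle}\mid y\big]=\exp\big(\|u\|^2/2+\ell_y(m+u)-\ell_y(m)\big).\tag{5}$$
Differentiating, $\nabla\ell_y(m)=\mathbb E[Z\mid y]$ and $\nabla^2\ell_y(m)=\mathrm{Cov}(Z\mid y)-I\succeq-I$. Together with concavity, this shows that the gradient is $1$-Lipschitz.

Now fix $m$. Let $v_j$ be the value of query $j$, and let $\hat v_j=\mathbb E[v_j\mid y_{<j}]$. By (5) and concavity, $Z-\mathbb E[Z\mid y_{<j}]$ is conditionally $1$-subgaussian. So $v_j-\hat v_j$ is subgaussian with variance proxy $\sigma^2N$.

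Feeding the values $\hat v_j$ to the algorithm defines a distribution on transcripts that does not depend on $Z$. Comparing with it and using (1),
$$I(Z;\text{transcript})\le\varepsilon\,\mathbb E\max_j|v_j-\hat v_j|\le\varepsilon\sigma\sqrt{2N\ln(2K)}\le d^{3/2}\sqrt k.$$
A distribution with mean $g$ has divergence at least $\|g\|^2/2$ from the standard Gaussian. Hence the expected squared norm of the gradient is at most $2d^{3/2}\sqrt k$, and the claim follows. ∎

Fix $S\subseteq[d]$ and condition on $\theta_{S^c}$. Run the pinning procedure on $\theta_S$, with the single observation $Y$. Let $J\subseteq S$ be the pinned set, and let $H$ consist of the history and $\theta_{S^c}$. By Lemma 3.4,
$$\mathbb E|J|\le\frac{5\,I(\theta_S;Y\mid\theta_{S^c})}{\ln k}.\tag{6}$$
Deleting all the unpinned plants in $S$ costs almost no likelihood.

**Lemma 5.4.** *For every event $B$ determined by $H$,*
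$$\mathbb E\left[\mathbf 1_B\ln\frac{L_Y(m_{[d]})}{L_Y(m_{S^c\cup J})}\right]\le\frac3d.$$

*Proof.* Both $m'=m_{S^c\cup J}$ and $g=\nabla\ell_Y(m')$ are determined by $H$. By concavity, the logarithm is at most $\langle g,m_{[d]}-m'\rangle$.

The conditional expectation of this given $H$ is $\langle g,u\rangle$, where $u=\mathbb E[m_{[d]}-m'\mid H]$. In an unpinned row of $S$, every position has posterior probability at most $\tau$. Therefore $\|u\|\le A\sqrt{d\tau}\le dk^{-3/8}$.

By Lemma 5.3, $\mathbb E\|g\|\le2dk^{1/4}+A\sqrt d\le3dk^{1/4}$. The product of the two bounds is $3d^2k^{-1/8}\le3/d$. ∎

### 5.3 Information About a Single Row

Let $G(i)$ be the average of $I(\theta_S;Y\mid\theta_{S^c})$ over sets $S$ of size $i$. For a checksum, $G$ would be constant. For an SVT transcript, it shrinks almost in proportion to $i$.

**Lemma 5.5.** *If $Ci\le d$, then $G(i)\le\frac{15}C\,G(Ci)+\frac4d$.*

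*Proof.* Choose a uniform $S$ of size $Ci$, and construct $J$ as above. Independently of $\theta$ and $Y$, choose a uniform $U\subseteq S$ of size $i$.

We define a distribution $q$ on transcripts that depends on $\theta$ only through $\theta_{U^c}$:

1. Draw $J'\subseteq S$ with probability $d^{-2|J'|}(1+d^{-2})^{-|S|}$.
2. Replace the plants of the rows in $J'\cap U$ by fresh uniform ones.
3. Run the algorithm on the resulting Gaussian instance $m_{S^c\cup J'}$.

Keeping only the term in which $J'=J$ and the fresh plants equal the true ones gives
$$q(Y)\ge e^{-1/d}\,d^{-2|J|}\,k^{-|J\cap U|}\,L_Y(m_{S^c\cup J}).$$
Mutual information is at most the expected log-likelihood ratio against any such $q$. By Lemma 5.4,
$$G(i)\le\mathbb E\ln\frac{L_Y(m_{[d]})}{q(Y)}\le\frac4d+2\ln d\cdot\mathbb E|J|+\ln k\cdot\mathbb E|J\cap U|.$$
Finally use $\ln d=(\ln k)/C$, $\mathbb E|J\cap U|=\mathbb E|J|/C$, and (6). ∎

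*Proof of Theorem 2.2.* Let $C^t$ be the largest power of $C$ that is at most $d$. The chain rule gives $G(C^t)\le I(\theta;Y)$. Our choice of $C$ gives $(15/C)^t\le Cd^{-1+\zeta/4}$. Iterating Lemma 5.5 and applying Lemma 5.2,
$$G(1)\le(15/C)^t\,I(\theta;Y)+8/d=O(d^{-\zeta/4}).$$

Now take $S=\{V\}$. Let $B$ be the event that $J=\emptyset$ and the output on $Y$ differs from $V$. Since $Y$ is independent of $V$, (6) gives $\Pr[B]=1-o(1)$.

Put $\Lambda=L_Y(m_{[d]\setminus\{V\}})/L_Y(m_{[d]})$. A change of measure and (4) give $\mathbb E[\mathbf 1_B\Lambda]\le1/2$. By Lemma 5.4 and Jensen's inequality,
$$\frac3d\ge\mathbb E\big[\mathbf 1_B\ln(1/\Lambda)\big]\ge\Pr[B]\ln\frac{\Pr[B]}{\mathbb E[\mathbf 1_B\Lambda]}\ge\ln2-o(1).$$
This is a contradiction for large $d$. ∎

## A Proof of the Rounding Lemma

Rounding a histogram can change a query value by order $\sqrt N$, far more than the privacy noise, so (1) is of no use here. We instead use the following bound for the trapezoidal rule.

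**Theorem A.1** ([TW14, Theorem 5.1]). *Let $\psi$ be analytic in the strip $|\mathrm{Im}\,z|<r$ and tend to zero uniformly at infinity in it. Suppose that $\int|\psi(x+it)|\,dx\le M$ for all $|t|<r$. Then*
$$\Big|\sum_{x\in\mathbb Z}\psi(x)-\int_{\mathbb R}\psi(x)\,dx\Big|\le\frac{2M}{e^{2\pi r}-1}.$$

*Proof of Lemma 5.1.* Put $r=\ln N\le2\ln k$. The quadratic budget gives $r^2\sum_t\varepsilon_t^2\le1/2500$.

*Smoothing.* Add independent $\mathcal N(0,r^2)$ noise to the value of each query. We have $2(e^{r^2\varepsilon_j^2/8}-1)\le r^2\varepsilon_j^2/2$. So, for every $h$, Lemma 3.3 and (2) bound the divergence by $1/5000$, and the total variation distance by $1/100$. We pay this once for each of the two instances. It remains to compare the smoothed executions.

*Analytic continuation.* Fix the algorithm's coins, all threshold noises, and a set of transcripts. Let $\Phi(h)$ be the probability of this set in the smoothed execution.

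The execution is a finite binary tree. At a node with parameter $\varepsilon_j$, the probability of Yes is $F(u)$. Here $F$ is the distribution function of $\mathrm{Lap}(4/\varepsilon_j)+\mathcal N(0,r^2)$, and $u$ is an affine function of $h$ whose linear coefficients lie in $[-1,1]$. Each $F$ is entire, and hence so is $\Phi$.

The Laplace inequality $F'\le(\varepsilon_j/4)F$ is preserved by convolution. The Gaussian kernel also gives $|F'(u+it)|\le e^{t^2/2r^2}F'(u)$. For real $u$ and $|t|\le r$, it follows that
$$|F(u+it)-F(u)|\le\beta_jF(u),\qquad\text{where }\beta_j=r\varepsilon_j/2\le1/100.$$

Add $it$ to one coordinate of a real $h$, with $|t|\le r$, and write $p=F(u)$ at each node. The Yes weight now has modulus at most $(1+\beta_j)p$. The No weight has modulus at most $1-(1-\beta_j)p$.

Compare these weights with the probability distribution on leaves that answers Yes with probability $(1-\beta_j)p$. Only the Yes edges lose a factor, and each stream has at most one of them. Therefore
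$$|\Phi|\le\max_{\text{leaves}}\prod_{j:\,\mathrm{Yes}}\frac{1+\beta_j}{1-\beta_j}\le e^{3r\varepsilon/2}\le N^{3/2}.$$

*Replacing the coordinates.* Let $\varphi$ be the Gaussian density of one coordinate, and fix real values for the others. Since $\sigma\ge r$, Theorem A.1 applies to $\varphi\Phi$ with $M=e^{1/2}N^{3/2}$. The sum and the integral differ by $O(N^{3/2-2\pi})=O(N^{-4})$. Applied to $\varphi$ alone, the theorem shows that the discrete normalizing constant is $1+O(N^{-4})$.

Making one coordinate discrete thus changes $\mathbb E\Phi$ by $O(N^{-4})$. Doing so for all $N$ coordinates, one at a time, changes it by $o(1)$. ∎

## B Proof of the Information Bound

We predict the query values from a product distribution on $\theta$, correcting it whenever a prediction is poor. Each correction gains twice as much likelihood as it costs to describe, so there cannot be many corrections.

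*Proof of Lemma 5.2.* Since $Z$ is independent of $\theta$, we have $I(\theta;Y)\le I(\theta;Y\mid Z)$. So fix $Z$.

The value of query $j$ is $v_j=b_j-\Delta g_j(\theta)$. Both $b_j$ and $g_j$ are determined by $y_{<j}$. The function $g_j$ is a sum of $d$ terms, where term $a$ depends only on $\theta_a$ and has a range of length at most one. Put
$$\kappa=\ln(2K+1),\qquad\eta=\sqrt{d\kappa},\qquad\lambda=4\eta/d.$$

For a transcript $y$ and a vector $\omega\in\mathbb Z^K$, let $\mu_0$ be uniform on $[k]^d$ and let $\mu_j\propto\mu_{j-1}e^{\lambda\omega_jg_j}$. These are product distributions. Write $\mu_{y,\omega}$ for the last one, and define the predictions $\hat v_j=b_j-\Delta\,\mathbb E_{\mu_j}g_j$.

For fixed $\omega$, the prediction $\hat v_j$ depends only on $y_{<j}$. Hence $q_\omega(y)=\Pi(y;\hat v)$ is a probability distribution.

We claim that for each $(\theta,y)$ there is a vector $\omega^*$ with
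$$\|v-\hat v\|_\infty\le\Delta\eta\qquad\text{and}\qquad\mu_{y,\omega^*}(\theta)\ge e^{2\kappa\|\omega^*\|_1}\mu_0(\theta).\tag{7}$$
Choose its coordinates in order. At step $j$, let $\psi(t)=\ln\mathbb E_{\mu_{j-1}}e^{tg_j}$. The product structure gives $0\le\psi''\le d/4$.

If $|g_j(\theta)-\psi'(0)|\le\eta$, or if the transcript has ended, take $\omega_j^*=0$. Otherwise assume by symmetry that $g_j(\theta)-\psi'(0)>\eta$. Increase $t$ in steps of $\lambda$ until $g_j(\theta)-\psi'(t)\le\eta$, and let $\omega_j^*$ be the number of steps.

The process stops because $\psi'(t)\to\max g_j$. It does not overshoot, because one step raises $\psi'$ by at most $\lambda d/4=\eta$. Each step raises the log-probability of $\theta$ by at least $\lambda\eta-\lambda^2d/8=2\kappa$. This proves (7).

Next, $\sum_{\omega\in\mathbb Z^K}e^{-\kappa\|\omega\|_1}=(1+1/K)^K\le e$. So
$$Q(\theta,y)=\sum_\omega e^{-1-\kappa\|\omega\|_1}\,q_\omega(y)\,\mu_{y,\omega}(\theta)$$
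has total mass at most one, and so does its marginal $Q(y)$. Keep only the term $\omega^*$ in each, and use (1) and (7):
$$0\le\mathbb E\ln\frac{\mu_0(\theta)\,\Pi(Y;v)}{Q(\theta,Y)}\le1+\varepsilon\Delta\eta-\kappa\,\mathbb E\|\omega^*\|_1,$$
$$I(\theta;Y)\le\mathbb E\ln\frac{\Pi(Y;v)}{Q(Y)}\le1+\varepsilon\Delta\eta+\kappa\,\mathbb E\|\omega^*\|_1.$$
Adding the two inequalities gives $I(\theta;Y)\le2+2\varepsilon\Delta\eta$. Finally, $\varepsilon\Delta\le4d^{1/2-\zeta}$ and $\kappa=O(d^\zeta)$, so this is $O(d^{1-\zeta/2})$. ∎
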